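# Quantum Consensus under Arbitrary Time-Independent Hamiltonians: Connectivity Conditions and Uniform Convergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ qubits coupled by dissipative swapping operators and driven by an arbitrary time-independent Hamiltonian. Shi, Dong, Petersen and Johansson characterized consensus over switching graphs when the Hamiltonian vanishes, and proved synchronization when it commutes with all permutations. We remove these restrictions and obtain rates that do not depend on the Hamiltonian. For bounded measurable edge weights, uniform joint connectivity is necessary and sufficient for the distance to the symmetric states to be $O(t^{-1/2})$, uniformly over all Hamiltonians and initial times. On a fixed graph with algebraic connectivity $\lambda>0$, accuracy $\varepsilon$ in trace norm is reached within time $O(n^3/(\lambda\varepsilon^2))$ for every Hamiltonian. For large $n$ this worst-case time is optimal up to a factor $O(\log n)$. The lower bound holds on the equally weighted complete graph for all $\varepsilon$ below an absolute constant, and on every connected graph as $\varepsilon\to0$. Under switching, the worst-case time can be exponential in $n$.

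## 1 Introduction

Consensus algorithms bring the nodes of a network to agreement through local interactions. For quantum networks, Mazzarella et al. [2] formulated agreement as invariance of the joint state under permutations, and achieved it by random swaps. Continuous-time versions, described by Lindblad master equations, were introduced in [1, 3]. Shi et al. [1, Theorem 5] found necessary and sufficient connectivity conditions for exponential and asymptotic consensus over switching graphs with a dwell time, in the absence of a Hamiltonian. They deduced synchronization of the reduced states for permutation-invariant Hamiltonians [1, Theorem 6], and expected synchronization to be difficult when the qubits have different inherent dynamics.

The case without a Hamiltonian is by now well developed. Directed and switching interactions were treated in [4]. On a fixed graph the convergence rate equals the algebraic connectivity [5], by the theorem of Caputo, Liggett and Richthammer [6]. Recent mixing-time bounds for the underlying random swaps can be found in [7, 8].

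Less is known when the Hamiltonian breaks the symmetry. Fu et al. [9] studied the resulting decoherence, and Wen et al. [10] obtained approximate agreement of heterogeneous networks under sufficiently strong coupling. For one fixed graph and one fixed Hamiltonian, exponential convergence follows from the general theory of unital semigroups, but the rate depends on the Hamiltonian and can be arbitrarily small [11]. Qualitative results for intermittently damped linear systems with a given drift appear in [12, 13]. These works leave open whether consensus can be guaranteed by a given time when the Hamiltonian is unknown.

Our contributions are the following. The Hamiltonian is always time-independent, but nothing is assumed about its size, locality or symmetry.

- Both connectivity criteria of [1] are extended to all Hamiltonians, and the dwell time is removed from the exponential criterion. For bounded measurable weights, uniform joint connectivity is also shown to be equivalent to a $t^{-1/2}$ bound whose constant is independent of the Hamiltonian.
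- On a fixed connected graph, the trace-norm distance between the state and its symmetrization is at most $(n+6)\sqrt{n\log 2/(\lambda t)}$.
- For large $n$, we construct Hamiltonians that need time of order $n^3/(\lambda\varepsilon^2\log n)$. This is done on the equally weighted complete graph for all $\varepsilon$ below an absolute constant, and on every connected graph as $\varepsilon\to0$. An example shows that no polynomial bound in $n$ holds under switching.

The qualitative statements are close in spirit to [11–13]. The main new content is the uniformity in the Hamiltonian and the nearly sharp consensus time.

Section 2 collects preliminaries and Section 3 presents the model. Sections 4 and 5 treat time-varying and fixed graphs, respectively, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Preliminaries

### 2.1 Exponential Sums

We use the Turán–Nazarov inequality.

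**Lemma 1** ([14]). *Let $p(t)=\sum_{k=1}^Dc_ke^{\imath\omega_kt}$ with real $\omega_k$. For an interval $I$ and a subset $\Sigma\subseteq I$ of positive measure,*
$$\sup_I|p|\le(C_0|I|/|\Sigma|)^{D-1}\sup_\Sigma|p|,$$
*where $C_0$ is an absolute constant.*

On at least half of $\Sigma$, the function $|p|^2$ is at most twice its mean over $\Sigma$. Applying the lemma to that subset gives
$$\sup_I|p|^2\le\frac2{|\Sigma|}\Big(\frac{2C_0|I|}{|\Sigma|}\Big)^{2D-2}\int_\Sigma|p|^2.\tag{1}$$

### 2.2 Quantum States

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. Logarithms are natural unless a base is shown.

For positive operators put $h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2^2$. For states, $\|\rho-\sigma\|_1^2\le4h(\rho,\sigma)$. The quantity $h$ does not increase under quantum channels [15]. The same holds for completely positive trace-nonincreasing maps, since such a map becomes a channel when one orthogonal outcome is added.

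### 2.3 Permutations and Laplacians

Let $\mathsf V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal H=\mathbb C^2$. The permutation group $\mathbf P$ of $\mathsf V$ acts on $\mathcal H^{\otimes n}$ by unitaries $U_\pi$. The swap along $e=\{j,k\}$ is $U_e=U_{jk}$. Define
$$\mathscr PX=\frac1{n!}\sum_{\pi\in\mathbf P}U_\pi XU_\pi^\dagger,\qquad\mathscr Q=\mathrm{id}-\mathscr P,\qquad L_eX=X-U_eXU_e.$$
An operator is *symmetric* if $\mathscr PX=X$. The maps $\mathscr P$, $\mathscr Q$ and $L_e/2$ are orthogonal projections, and $L_e=\mathscr QL_e\mathscr Q$.

The algebraic connectivity $\lambda$ of a graph with weights $\alpha_e$ is the second smallest eigenvalue of its $n\times n$ Laplacian.

**Lemma 2** ([6]). *In every finite-dimensional unitary representation $\tau$ of $\mathbf P$, the operator $\sum_e\alpha_e(I-\tau(e))$ is at least $\lambda$ on the orthogonal complement of the invariant vectors. Here an edge is identified with its transposition. In particular, $\sum_e\alpha_eL_e\ge\lambda\mathscr Q$.*

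Schur–Weyl duality gives
$$\mathcal H^{\otimes n}=\bigoplus_{0\le\ell\le n/2}\mathcal V_\ell\otimes\mathcal S_\ell,\qquad\dim\mathcal V_\ell=n-2\ell+1,\qquad m_\ell:=\dim\mathcal S_\ell=\binom n\ell\frac{n-2\ell+1}{n-\ell+1}.\tag{2}$$
The space $\mathcal V_\ell$ has spin $n/2-\ell$, and the $\mathcal S_\ell$ are inequivalent irreducible representations of $\mathbf P$. We call $\ell$ the *level*. The channel $\mathscr P$ erases the blocks between different levels and replaces the state of $\mathcal S_\ell$ by the maximally mixed one.

## 3 The Master Equation

### 3.1 Dynamics

Let $H$ be any Hermitian operator on $\mathcal H^{\otimes n}$, and let $\alpha_e:[0,\infty)\to[0,\bar\alpha]$ be measurable. With $\hbar=1$, the network evolves by
$$\frac{d\rho}{dt}=-\imath[H,\rho]+\sum_e\alpha_e(t)\big(U_e\rho U_e-\rho\big)=:A\rho-L(t)\rho.\tag{3}$$
The map $A=-\imath[H,\cdot]$ is skew-adjoint.

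In the *dwell-time model* of [1], each $\alpha_e(t)$ switches between zero and a fixed positive value. Switching instants are at least $\tau_D>0$ apart.

**Definition 1.** The weights are *$(T,\delta)$-connected* if, for every $t\ge0$, the edges with $\int_t^{t+T}\alpha_e\ge\delta$ form a connected graph on $\mathsf V$. They are *uniformly jointly connected* if this holds for some $T,\delta>0$.

In the dwell-time model this is equivalent to the condition of [1, Theorem 5(i)], as one sees by lengthening the windows by $2\tau_D$.

### 3.2 Objectives

Let $\mathcal N_H$ be the space of operators $X$ such that $e^{sA}X$ is symmetric for all real $s$. Let $\mathscr P_H$ be the orthogonal projection onto $\mathcal N_H$. It commutes with $A$ and satisfies $\mathscr P_HL(t)=0$. Hence, for an initial time $t_0$,
$$\rho_*(t):=\mathscr P_H\rho(t)=e^{(t-t_0)A}\mathscr P_H\rho(t_0)$$
is a symmetric trajectory that does not depend on the weights.

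**Definition 2.** The system (3) reaches *asymptotic consensus* if $\rho(t)-\rho_*(t)\to0$ for all initial times and states. It reaches *exponential consensus* if $\|\rho(t)-\rho_*(t)\|_1\le Ce^{-c(t-t_0)}$, with $C,c>0$ independent of the initial time and state.

If $H$ commutes with all permutations, then $\mathscr P_H=\mathscr P$ and $\rho_*$ is the limit found in [1]. In general $\mathcal N_H$ may be much smaller, and the network then forgets more of its initial state.

We measure disagreement by $\|\mathscr Q\rho\|_1$. All one-qubit reduced states of $\mathscr P\rho$ coincide, so the reduced states $\rho^j$ of $\rho$ satisfy
$$\|\rho^j-\rho^k\|_1\le2\|\mathscr Q\rho\|_1.\tag{4}$$
Thus every consensus bound below is also a synchronization bound.

## 4 Consensus over Time-Varying Graphs

### 4.1 Consensus Conditions

Our first result is proved in Appendix A.

**Theorem 1.** *For measurable weights with values in $[0,\bar\alpha]$, the following are equivalent.*

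*(i) The weights are $(T,\delta)$-connected for some $T,\delta>0$.*

*(ii) The system (3) reaches exponential consensus for $H=0$.*

*(iii) The system (3) reaches exponential consensus for every $H$.*

*(iv) There is a constant $C$ such that, for every $H$, every initial state and all $t>t_0\ge0$,*
$$\|\rho(t)-\mathscr P\rho(t)\|_1\le\frac C{\sqrt{t-t_0}}.$$

*Under (i), the constant in (iv) can be chosen to depend only on $n,T,\delta,\bar\alpha$.*

The constants in (iii) depend on $H$. The asymptotic criterion extends as well, as shown in Appendix B.

**Theorem 2.** *In the dwell-time model, the system (3) reaches asymptotic consensus for every $H$ if and only if the edges that are active at arbitrarily late times form a connected graph on $\mathsf V$.*

Together with (4), these results extend Theorems 5 and 6 of [1] to all Hamiltonians.

### 4.2 The Cost of Switching

The constant in Theorem 1(iv) cannot be polynomial in $n$.

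**Proposition 1.** *Let $n\ge3$. Let all weights equal $1$ on the intervals $[2k+\frac12,2k+\frac32)$, $k\ge0$, and $0$ elsewhere. There are a Hamiltonian and an initial state at time $0$ such that $\|\rho^1(t)-\rho^3(t)\|_1\ge\frac12$ at every even integer time $t\le2^{n/2}/(8n^2)$.*

*Proof.* Let $v=(|100\dots0\rangle-|010\dots0\rangle)/\sqrt2$. Together with the permutation-invariant vectors, $v$ spans a space of dimension $n+2$. Regard this space as a spin $(n+1)/2$ with highest weight vector $v$. Let $H$ be $\pi$ times the $x$-component of this spin, extended by zero.

The vector $v_t=e^{-\imath Ht}v$ satisfies $|\langle v|v_t\rangle|=|\cos(\pi t/2)|^{n+1}$. This is at most $2^{-n/2}$ whenever the edges are active. Hence $\|L(t)(v_tv_t^\dagger)\|_1\le2n^22^{-n/2}$ at all times. Starting from $vv^\dagger$, Duhamel's formula gives $\|\rho(t)-v_tv_t^\dagger\|_1\le2n^22^{-n/2}t$. At even times $v_tv_t^\dagger=vv^\dagger$, whose first and third reduced states are at distance $1$. $\square$

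## 5 The Consensus Time of a Fixed Graph

### 5.1 Upper and Lower Bounds

Let $\mathsf G$ be a fixed connected weighted graph with algebraic connectivity $\lambda$, and take $t_0=0$. Its worst-case consensus time is
$$t_{\mathsf G}(\varepsilon)=\inf\big\{s\ge0:\ \|\mathscr Q\rho(t)\|_1\le\varepsilon\text{ for all }t\ge s,\text{ all }H\text{ and all states }\rho(0)\big\}.$$
The following bound is proved in Appendix C.

**Theorem 3.** *For every $H$, every initial state and all $t>0$,*
$$\|\rho(t)-\mathscr P\rho(t)\|_1\le(n+6)\sqrt{\frac{n\log2}{\lambda t}}.$$
*The bound also holds for the joint state of the network and any finite-dimensional reference system that does not evolve. In particular,*
$$t_{\mathsf G}(\varepsilon)\le\frac{n(n+6)^2\log2}{\lambda\varepsilon^2}.$$

Neither the exponent of $n$ nor that of $\varepsilon$ can be improved. The proof is in Appendices D and E.

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

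*(i) If $\mathsf G$ is complete with equal weights and $0<\varepsilon\le c$, then*
$$t_{\mathsf G}(\varepsilon)\ge\frac{c\,n^3}{\lambda\varepsilon^2\log n}.$$
*Moreover, for some $H$ and some symmetric initial state, two reduced states are more than $2\varepsilon$ apart in trace norm at a time no smaller than this lower bound.*

*(ii) For every connected weighted graph,*
$$\liminf_{\varepsilon\to0}\varepsilon^2t_{\mathsf G}(\varepsilon)\ge\frac{c\,n^3}{\lambda\log n}.$$

### 5.2 Discussions

**Why $n^3$?** Disagreement produces entropy, and only $O(n)$ entropy is available. The total time spent at distance $\varepsilon$ from consensus is therefore $O(n/(\lambda\varepsilon^2))$. A Hamiltonian can postpone this period, but to do so it must keep time while the state is almost symmetric. By (2), there are only about $n^2/4$ perfectly distinguishable symmetric states. Theorem 3 shows that the delay factor is at most of this order, and Theorem 4 builds a clock that achieves order $n^2/\log n$.

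**Weight design.** For large $n$ and as $\varepsilon\to0$, the graph affects the worst-case time only through $\lambda$, up to a factor $O(\log n)$. To this accuracy, weights that maximize the classical algebraic connectivity are also optimal against an unknown Hamiltonian.

**Time independence.** A time-dependent Hamiltonian could leave a symmetric pure state untouched for as long as desired, and then break its symmetry with a short strong pulse. Theorems 1(iv) and 3 therefore do not extend to arbitrary $H(t)$.

## 6 Conclusions

The connectivity conditions for quantum consensus remain valid under every time-independent Hamiltonian, and uniform joint connectivity gives a rate independent of it. On fixed graphs the worst-case time is $O(n^3/(\lambda\varepsilon^2))$, which is sharp up to a logarithm in the regimes of Theorem 4. We do not know whether this logarithmic gap can be closed. Our slow Hamiltonians act on many qubits at once, so the worst case among few-body Hamiltonians also remains open.

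## Appendices

### Appendix A. Proof of Theorem 1

**Necessity.** Clearly (iii) implies (ii). Suppose (i) fails. Then for every $T$ there are a time $t_0$ and a nonempty proper set $S\subset\mathsf V$ such that $\int_{t_0}^{t_0+T}\alpha_e<1/(4n^2)$ for each edge leaving $S$.

Take $H=0$. Start the qubits of $S$ in $|1\rangle$ and the others in $|0\rangle$. Then
$$\|\rho(t_0+T)-\rho(t_0)\|_1\le\int_{t_0}^{t_0+T}\|L(s)\rho(t_0)\|_1\,ds\le\tfrac12.$$
Two reduced states therefore remain at distance at least $1$, and $\|\mathscr Q\rho(t_0+T)\|_1\ge\frac12$ by (4). Since $T$ is arbitrary, both (ii) and (iv) fail.

**Sufficiency.** Assume (i). In the rest of this appendix, constants depend only on $n,T,\delta,\bar\alpha$. Put $D=4^n$, and note that $\|L(t)y\|_2^2\le C\langle y,L(t)y\rangle$.

**Lemma 3.** *Let $A'$ be a skew-adjoint map on a subspace of operators. Suppose $\dot y=A'y+b(t)$ in this subspace, on an interval $I$ with $|I|\ge T$. Then*
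$$\int_I\|\mathscr Qy\|_2^2\le C\int_I\big(\langle y,Ly\rangle+\|b\|_2^2\big).$$

*Proof.* Cover $I$ by subintervals of length $T$ with overlap at most two. This reduces the claim to $|I|=T$. The squared distance from $y$ to the unforced solution with the same initial value is at most $T\int_I\|b\|_2^2$, so we may also assume $b=0$.

If $\int_I\alpha_e\ge\delta$, the set $\Sigma=\{t\in I:\alpha_e(t)\ge\delta/(2T)\}$ has measure at least $\delta/(2\bar\alpha)$. Each entry of $L_ey(t)$ is an exponential sum with at most $D$ real frequencies. By (1),
$$\sup_I\|L_ey\|_2^2\le C\int_\Sigma\|L_ey\|_2^2\le C\int_I\alpha_e\langle y,L_ey\rangle.$$
These edges form a connected graph. Summing over them and applying Lemma 2 proves the claim. $\square$

*Step 1: ordering the time scales.* Consider the time-invariant map $B=A-\mathscr Q$. By Schur's theorem there is an orthonormal basis $e_1,\dots,e_D$ in which $B$ is upper triangular and the numbers
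$$\mu_j=-\operatorname{Re}\langle e_j,Be_j\rangle=\|\mathscr Qe_j\|_2^2\in[0,1]$$
are nonincreasing. Let $E_j$ be the orthogonal projection onto the $B$-invariant space $\mathcal X_j=\operatorname{span}(e_1,\dots,e_j)$. Let $m$ be the last index with $\mu_m>0$.

The space $\mathcal X_m^\perp$ lies in $\ker\mathscr Q$ and is invariant under $B^*=-A-\mathscr Q$. It is therefore contained in $\mathcal N_H$. Conversely, $B=A$ on $\mathcal N_H$, and $B$ has only $D-m$ purely imaginary eigenvalues, counted with multiplicity. Hence $\mathcal X_m^\perp=\mathcal N_H$.

For $j\le m$, the restriction of $e^{B/\mu_j}$ to $\mathcal X_j$ is a triangular contraction whose diagonal entries have modulus at most $1/e$. It is dominated entrywise by the triangular matrix with $1/e$ on the diagonal and ones above it, whose powers tend to zero. So there is an integer $p\ge T$, depending only on $D$ and $T$, such that
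$$\big\|e^{R_jB}|_{\mathcal X_j}\big\|\le\tfrac12,\qquad R_j:=p/\mu_j\ge T.\tag{5}$$

*Step 2: contraction at one time scale.* Fix $j\le m$, and put $y=E_j\rho$ and $v=(\mathscr Q+L)(\rho-y)$. Then $v=\mathscr Qv$ and $\|v\|_2\le C\|\mathscr Q(\rho-E_j\rho)\|_2$. Since $B^*$ preserves $\mathcal X_j^\perp$, we have $E_jA(\rho-y)=-E_j\mathscr Q(\rho-y)$. Therefore
$$\dot y=E_jAy-E_j(Ly+v).\tag{6}$$

On $I=[s,s+R_j]$ set $\mathcal D=\int_I\langle y,Ly\rangle$ and $\mathcal F=\int_I\|v\|_2^2$. Lemma 3, applied with $A'=E_jAE_j$, gives $\int_I\|\mathscr Qy\|_2^2\le C(\mathcal D+\mathcal F)$. By (6),
$$\tfrac d{dt}\|y\|_2^2=-2\langle y,Ly\rangle-2\operatorname{Re}\langle\mathscr Qy,v\rangle.$$
Integrating and using Young's inequality, we obtain
$$\|y(s+R_j)\|_2^2\le\|y(s)\|_2^2-\mathcal D+C\mathcal F.\tag{7}$$

We can also write (6) as $\dot y=By+E_j\tilde v$, where $\tilde v=\mathscr Qy-Ly-v$ lies in the range of $\mathscr Q$. The difference $\xi(t)=y(t)-e^{(t-s)B}y(s)$ satisfies
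$$\tfrac d{dt}\|\xi\|_2^2=-2\|\mathscr Q\xi\|_2^2+2\operatorname{Re}\langle\mathscr Q\xi,\tilde v\rangle\le\tfrac12\|\tilde v\|_2^2.$$
With (5), this yields
$$\|y(s+R_j)\|_2^2\le\tfrac12\|y(s)\|_2^2+C_1(\mathcal D+\mathcal F).$$
Adding $C_1$ times (7) eliminates $\mathcal D$:
$$\|y(s+R_j)\|_2^2\le\vartheta\|y(s)\|_2^2+C\mathcal F,\qquad\vartheta=\frac{C_1+1/2}{C_1+1}<1.\tag{8}$$
For $j=m$ we have $v=0$ and $y=\rho-\rho_*$. This proves (iii).

*Step 3: from slow scales to fast ones.* Shift time so that $t_0=0$. We prove by downward induction on $j\le m$ that
$$\|\mathscr Q(\rho-E_j\rho)(t)\|_2^2\le C/t\qquad(t>0).\tag{9}$$
For $j=m$ the left side vanishes. Assume (9) for some $j\ge1$. Apply (8) on the last $\lfloor t/(2R_j)\rfloor$ intervals of length $R_j$ before $t$. They lie in $[t/2,t]$, so $\mathcal F\le CR_j/t$ on each. Since $\|y\|_2\le1$,
$$\|E_j\rho(t)\|_2^2\le\vartheta^{\lfloor t/(2R_j)\rfloor}+CR_j/t\le C'R_j/t.$$
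Consequently
$$\|\mathscr Q(E_j-E_{j-1})\rho(t)\|_2^2\le\mu_j\|E_j\rho(t)\|_2^2\le C'p/t.$$
The number $\mu_j$, which depends on $H$, has cancelled. This proves (9) for $j-1$.

After at most $D$ steps we reach $j=0$, where $E_0=0$. Then (iv) follows from $\|\cdot\|_1\le2^{n/2}\|\cdot\|_2$. $\square$

### Appendix B. Proof of Theorem 2

Call an edge *persistent* if it is active at arbitrarily late times. Suppose the persistent edges form a disconnected graph. Take $H=0$ and the product state of Appendix A, with $S$ a component. This state is not symmetric, and it is stationary after some time. Hence consensus fails.

For the converse we use a limit-point argument of the kind familiar from products of projections [21]. Put $z(t)=e^{-tA}\rho(t)$ and
$$\mathcal N_e=\{X:L_ee^{sA}X=0\text{ for all }s\}.$$
Let $z(t_k)\to z_*$ with $t_k\to\infty$. Call $e$ *bad* if $z_*\notin\mathcal N_e$, and suppose that some bad edge is persistent.

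Let $s_k$ be the infimum of the times after $t_k$ at which a bad edge is active. On $[t_k,s_k]$ the function $e^{tA}z_*$ solves (3), so $\|z-z_*\|_2$ is nonincreasing there. Hence $z(s_k)\to z_*$. Along a subsequence, one bad edge $e$ is active almost everywhere on closed intervals $I_k\ni s_k$ of length $\tau_D$.

We have $\int_{t_0}^\infty\langle\rho,L\rho\rangle\le\frac12$ and $\|\dot z\|_2^2\le C\langle\rho,L\rho\rangle$. Thus $z$ varies by $o(1)$ on $I_k$, and $\int_{I_k}\|L_ee^{sA}z_*\|_2^2\,ds\to0$. Any limit point $y$ of $e^{(\min I_k)A}z_*$ therefore satisfies $L_ee^{sA}y=0$ on $[0,\tau_D]$. By analyticity, $y\in\mathcal N_e$. But $e^{sA}$ preserves the distance to $\mathcal N_e$, so $z_*\in\mathcal N_e$, a contradiction.

Hence no persistent edge is bad, and connectivity gives $z_*\in\mathcal N_H$. Since $\mathscr P_Hz$ is constant, the only limit point of the bounded trajectory $z$ is $\mathscr P_Hz(t_0)$. $\square$

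### Appendix C. Proof of Theorem 3

States may include a reference system $R$, on which the evolution and the permutations act trivially. Let $\mathcal T_t$ be the semigroup of (3), and define
$$a(\rho)=\|\mathscr Q\sqrt\rho\|_2^2=\frac1{2\,n!}\sum_\pi h(\rho,U_\pi\rho U_\pi^\dagger).$$
By convexity, $\|\mathscr Q\rho\|_1^2\le8a(\rho)$ for every state.

*Step 1: the entropy budget.* Let $S$ be the von Neumann entropy, and put $\rho_e=U_e\rho U_e$. If the initial state has full rank, then so does $\rho(t)$, and
$$\frac{dS}{dt}=\frac12\sum_e\alpha_e\operatorname{tr}\big[(\rho-\rho_e)(\log\rho-\log\rho_e)\big]\ge2\sum_e\alpha_eh(\rho,\rho_e)=4\langle\sqrt\rho,L\sqrt\rho\rangle\ge4\lambda a(\rho).$$
The first inequality follows by expanding in the eigenbases of $\rho$ and $\rho_e$ and using $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. The second is Lemma 2.

The reduced state $\rho^R$ is constant. By subadditivity and the Araki–Lieb inequality, $|S(\rho)-S(\rho^R)|\le n\log2$. Hence
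$$\int_0^t8a(\mathcal T_s\rho)\,ds\le\frac{4n\log2}\lambda.\tag{10}$$
By continuity, (10) holds for all states.

*Step 2: one state controls all symmetric states.* This step is a form of the postselection technique [16]. Its use here was suggested by the hitting-time bounds in [17].

The space $\mathcal V=\bigoplus_\ell\mathcal V_\ell$ has dimension $M=\lfloor(n+2)^2/4\rfloor$. By (2), $\mathscr P=\mathcal R\circ\mathcal E$, where $\mathcal E$ is a channel from the network to $\mathcal V$ and $\mathcal R$ is a channel back. Let $\Omega$ be the maximally entangled state on $\mathcal V\otimes\mathcal V$, and put $\xi=(\mathcal R\otimes\mathrm{id})\Omega$.

Given $\rho$, let $\mathcal M$ be the completely positive map from $\mathcal V$ to $R$ whose unnormalized Choi matrix is $(\mathcal E\otimes\mathrm{id})\rho$. The partial trace of this matrix over $R$ is at most the identity, so $\mathcal M$ is trace-nonincreasing. Moreover,
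$$\mathcal T_s\mathscr P\rho=M\,(\mathrm{id}\otimes\mathcal M)\mathcal T_s\xi.$$
The map $\mathrm{id}\otimes\mathcal M$ commutes with permutations of the network. Monotonicity and homogeneity of $h$ therefore give
$$a(\mathcal T_s\mathscr P\rho)\le M\,a(\mathcal T_s\xi)\quad\text{for every state }\rho.\tag{11}$$

*Step 3: from an integral bound to a pointwise bound.* For $0\le s\le t$,
$$\mathscr Q\mathcal T_t\rho=\mathscr Q\mathcal T_s\mathscr P\mathcal T_{t-s}\rho+\mathscr Q\mathcal T_s\mathscr Q\mathcal T_{t-s}\rho.$$
Apply (11) to the state $\mathcal T_{t-s}\rho$. Since $\mathscr Q$ at most doubles the trace norm,
$$\|\mathscr Q\mathcal T_t\rho\|_1\le\sqrt{8M\,a(\mathcal T_s\xi)}+2\sqrt{8a(\mathcal T_{t-s}\rho)}.$$
Average over $s\in[0,t]$, and use the Cauchy–Schwarz inequality and (10). The result is at most $(2\sqrt M+4)\sqrt{n\log2/(\lambda t)}$, and $2\sqrt M\le n+2$. $\square$

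### Appendix D. Proof of Theorem 4(i)

We store a clock in the spin spaces and count its half-turns in the level. Finite quantum clocks are used for autonomous control in [18], but we need no result from that work. After order $n/\log n$ half-turns, a gate opens for a fraction of order $1/n$ of a turn. It releases the state into a region of levels where a current, and hence disagreement, is maintained.

#### D.1 Reduction to a ladder

Rescale time so that all weights are $1/n$ and $\lambda=1$. Let $\mathbf P'$ be the group of permutations fixing $n$. If $X$ commutes with $\mathbf P'$, then $\mathscr PX=\frac1n\sum_jU_{jn}XU_{jn}$ with $U_{nn}=I$, so $LX=\mathscr QX$. When $H$ and $\rho(0)$ commute with $\mathbf P'$, equation (3) thus becomes
$$\dot\rho=-\imath[H,\rho]-\mathscr Q\rho.\tag{12}$$

Under $\mathbf P'$ we have the branching rule $\mathcal S_\ell=\mathcal S'_\ell\oplus\mathcal S'_{\ell-1}$, where primes refer to $n-1$ qubits. By (2), the second summand has relative dimension
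$$q_\ell=\frac\ell n\cdot\frac{n-2\ell+2}{n-2\ell+1}.$$
The copies of $\mathcal S'_\ell$ in levels $\ell$ and $\ell+1$ form a space $\mathbb C^2\otimes\mathcal S'_\ell$, which we call *link* $\ell$. Different links are orthogonal. Let $X_\ell,Y_\ell,Z_\ell$ be the Pauli matrices of link $\ell$, with $Z_\ell=1$ on its part in level $\ell$. They commute with $\mathbf P'$.

Let $\Pi_\ell$ project onto $\mathcal S_\ell$. Then $\mathscr PX_\ell=\mathscr PY_\ell=0$, and
$$\mathscr PZ_\ell=(1-q_\ell)\Pi_\ell-q_{\ell+1}\Pi_{\ell+1},\quad\imath[Y_\ell,X_\ell]=2Z_\ell,\quad\imath\Big[Y_\ell,\sum_kz_k\Pi_k\Big]=(z_{\ell+1}-z_\ell)X_\ell.\tag{13}$$

We identify the two copies of $\mathcal S'_\ell$ by coupling the last qubit to the spin $(n-1)/2-\ell$ of the others. With a suitable sign convention, the Clebsch–Gordan coefficients show that, at magnetic number $m$, the Pauli operator $\sigma_n^z$ acts on link $\ell$ as
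$$sZ_\ell+\sqrt{1-s^2}\,X_\ell,\qquad s=\frac{2m}{n-2\ell}.\tag{14}$$

We first study (12) on the product of an abstract clock space with $\bigoplus_\ell\mathcal S_\ell$, where permutations act only on the second factor. The propagators are channels, also for time-dependent Hamiltonians.

**Lemma 4.** *Let $\rho$ and $\rho^0$ solve (12) from the same state, with bounded Hamiltonians $H^0(t)+G(t)$ and $H^0(t)$, where $\|G(t)\|\le b$. Suppose that some $\Lambda=\sum_\ell\pm\Pi_\ell$ commutes with $H^0(t)$ and $\rho(0)$, and anticommutes with $G(t)$. Then*
$$\|\rho(t)-\rho^0(t)\|_1\le2b+4b\int_0^t\|G\rho^0\|_1\,ds.$$

*Proof.* The state $\rho^0(t)$ commutes with $\Lambda$. Let $\xi$ solve the unperturbed equation with forcing $-\imath[G,\rho^0]$ and $\xi(0)=0$. Then $\xi$ anticommutes with $\Lambda$, so $\mathscr Q\xi=\xi$ and
$$\|\xi(t)\|_1\le2\int_0^te^{-(t-s)}\|G\rho^0\|_1\,ds\le2b.$$
The difference $\rho-\rho^0-\xi$ solves the perturbed equation with forcing $-\imath[G,\xi]$. Its norm is at most $2b\int_0^t\|\xi\|_1\le4b\int_0^t\|G\rho^0\|_1$. $\square$

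#### D.2 The Hamiltonian

We will choose a small absolute constant $\eta>0$, then a small absolute constant $\nu\in(0,1/25]$, and finally $n_0$. For $0<\kappa\le\nu$ set
$$K=\lfloor\nu n\rfloor,\quad r=\lceil20\log_2n\rceil,\quad J=\lfloor\nu n/r\rfloor,\quad f=Jr,$$
$$u=\frac{\nu^2n}{\kappa^2},\quad\omega=\frac1{Ku},\quad\gamma=\sqrt\omega\,\log^4n,\quad\beta=\sqrt{\frac\eta u},\quad t_*=\frac{\pi J}\omega.$$
Until the end of D.4, the constants $c,C$ are independent of $\eta,\nu,\kappa,n$. The notation $o(\cdot)$ refers to $n\to\infty$ for fixed $\eta,\nu$, uniformly in $\kappa$. Note that $u\ge n$ and $\beta,\gamma=o(\kappa)$.

We use the levels $1,\dots,2f+1$. On these levels $1/n\le q_\ell\le5\nu$, and hence
$$4\le\frac{m_{\ell+1}}{m_\ell}=\frac{1-q_\ell}{q_{\ell+1}}\le n.\tag{15}$$
For $1\le j\le J$, the *chamber* $\mathsf C_j$ consists of the levels $(j-1)r<\ell\le jr$. Let $\chi_j$ be the maximally mixed state on $\bigoplus_{\ell\in\mathsf C_j}\mathcal S_\ell$. We call link $jr$ *gate* $j$, and put $\mathsf C_0=\mathsf C_{J+1}=\emptyset$.

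For now the clock space is $L^2(\mathbb R/2\pi\mathbb Z)$, with angle $\theta$ and momentum $N=-\imath\partial_\theta$. Let $\tilde N$ be $N$ reduced modulo $10K+1$ into $[-5K,5K]$. Define
$$V(\theta)=\sum_{\ell=1}^{f-1}g_\ell(\theta)Y_\ell,\qquad g_{jr}(\theta)=\gamma\cos^{2r}\frac{\theta-j\pi}2,$$
with $g_\ell=\gamma$ on links that are not gates. Let $\Gamma(\theta)$ be the indicator of the arc of radius $2/K$ about $J\pi$. Our Hamiltonian is
$$H=\omega\tilde N+W,\qquad W=V+\beta\Gamma Y_f+\kappa\sum_{\ell=f+1}^{2f}Y_\ell,\qquad\|W\|\le\kappa.\tag{16}$$

The initial state is the symmetric state $|\psi\rangle\langle\psi|\otimes\chi_1$, where $\psi(\theta)$ is proportional to $\big(\sum_{|p|\le K}e^{\imath p\theta}\big)^4$. Its momenta lie in $[-4K,4K]$. The usual estimates for the Dirichlet kernel give
$$|\psi(\theta)|^2\le\frac{CK}{(1+K|\theta|)^8}\quad(|\theta|\le\pi),\qquad|\psi(\theta)|^2\ge cK\quad(|\theta|\le1/K).\tag{17}$$

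#### D.3 The timer

Let $\rho^0$ be the solution with the last gate $\beta\Gamma Y_f$ omitted. It stays on the levels up to $f$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for large $n$,*
$$\operatorname{tr}[\Gamma\Pi_f\rho^0(t)]\le C\Big(1+\frac{t_*-t}u\Big)^{-8}+CK^{-7}\qquad(0\le t\le t_*),$$
$$\operatorname{tr}[\Gamma Z_f\rho^0(t)]\ge2c_0\qquad(t_*-u\le t\le t_*).$$

*Proof. Step 1: replacing $\tilde N$ by $N$.* Let $\hat\rho$ be the solution with Hamiltonian $\omega N+V$. In this step $\langle O\rangle=\operatorname{tr}O\hat\rho$. Since $V$ is a trigonometric polynomial, the Dyson series shows that all exponential moments of $N$ stay finite. This justifies the differentiations below.

Put $F=e^{aN}$ with $a=\pm n^{-2/3}$, and let $V_\pm=F^{\pm1/2}VF^{\mp1/2}$. Both $V_\pm$ are sums of scalar functions of $\theta$ times $Y_\ell$, so they commute. With $\Delta=V_--V_+$ we obtain
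$$[V,F]=F^{1/2}\Delta F^{1/2},\qquad[V,[V,F]]=F^{1/2}\Delta^2F^{1/2}.$$
Each $g_\ell$ has degree at most $r$, and the moduli of its Fourier coefficients sum to $\gamma$. Hence $\|\Delta\|\le C\gamma|a|r$ and $\|[N,\Delta]\|\le C\gamma|a|r^2$.

For $F_1=\imath[V,F]$ we have $\mathscr QF=0$, $\mathscr QF_1=F_1$ and $F/2\le F+F_1\le2F$. Therefore
$$\tfrac d{dt}\langle F+F_1\rangle=\langle\imath[\omega N+V,F_1]\rangle\le Cr^2\big(\omega\gamma|a|+\gamma^2a^2\big)\langle F\rangle.$$
The coefficient on the right, multiplied by $t_*$, is $Cr^2J(\gamma|a|+a^2\log^8n)=o(1)$. Thus $\langle F\rangle\le Ce^{4K|a|}$ up to time $t_*$, for both signs of $a$.

Since $N=\tilde N$ on $[-5K,5K]$, it follows that $\langle(N-\tilde N)^2\rangle\le CK^2e^{-K|a|}$. Duhamel's formula now gives, for $t\le t_*$ and large $n$,
$$\|\rho^0(t)-\hat\rho(t)\|_1\le C\omega t_*Ke^{-K|a|/2}\le n^{-18}.$$
It therefore suffices to treat $\hat\rho$.

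In the interaction picture of $\omega N$, every multiplication observable $O(\theta)$ satisfies
$$\operatorname{tr}[O\hat\rho(t)]=\int_{-\pi}^\pi|\psi(\theta)|^2\operatorname{tr}\big[O(\theta+\omega t)\,\varsigma_\theta(t)\big]\,d\theta.\tag{18}$$
Here $\varsigma_\theta$ solves (12) without a clock, starting from $\chi_1$, with Hamiltonian $V(\theta+\omega t)$.

*Step 2: one chamber per half-turn.* Fix $|\theta|\le1$. For $0\le j\le J$, let *stage* $j$ be the set of $t\ge0$ with $|\theta+\omega t-j\pi|\le\pi/2$. We claim that, up to an error $n^{-18}$ in trace norm, $\varsigma_\theta$ is supported on $\mathsf C_j\cup\mathsf C_{j+1}$ during stage $j$ and equals $\chi_J$ during stage $J$.

During stage $j$, the gates $j\pm1$ that occur in $V$ have strength at most $b=\gamma2^{-r}$. Consider a solution that starts this stage at $\chi_j$, or at $\chi_1$ if $j=0$. By Lemma 4, deleting those gates changes it by at most $2b+4\pi b^2/\omega\le Cn^{-20}$. After the deletion it stays on $\mathsf C_j\cup\mathsf C_{j+1}$, and it is constant if $j=0$ or $j=J$.

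For $0<j<J$, let $\bar\chi$ be the maximally mixed state on the two chambers. It is stationary after the deletion, and $\|\bar\chi-\chi_{j+1}\|_1\le2\cdot4^{-r}$ by (15). We show convergence to $\bar\chi$ with a modified energy, as in hypocoercivity [19].

Let $x$ be the deviation from $\bar\chi$, and let $\mathcal A=-\imath[V,\cdot]$ on the two chambers. Put $z=\mathscr Px$, $y=\mathscr Qx$ and $w=y-\mathcal Az$. Since $\mathscr P\mathcal A\mathscr P=0$,
$$\dot w=-w+\mathscr Q\mathcal Ay-\mathcal A\mathscr P\mathcal Ay-\dot{\mathcal A}z.$$
Using $\|\mathcal A\|\le2\gamma=o(1)$ and $\|\dot{\mathcal A}\|\le2\gamma r\omega$, we get
$$\tfrac d{dt}\big(\|x\|_2^2+\|w\|_2^2\big)\le-\|y\|_2^2-\|w\|_2^2+C(\gamma r\omega)^2\|z\|_2^2.\tag{19}$$

While $|\theta+\omega t-j\pi|\le r^{-1/2}$, every link inside the two chambers has strength at least $\gamma/2$. The operator $z=\sum z_\ell\Pi_\ell$ is traceless, the $m_\ell$ increase, and $\dim\mathcal S'_\ell\ge m_\ell/2$. With sums over the levels and links of the two chambers,
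$$\|z\|_2^2\le\sum m_\ell|z_\ell-z_{(j+1)r}|^2\le4r^2\sum m_\ell|z_{\ell+1}-z_\ell|^2\le\frac{Cr^2}{\gamma^2}\|\mathcal Az\|_2^2.$$
Also $\mathcal Az=y-w$ and $r^4\omega^2=o(1)$. So the energy in (19) decays at rate $c\gamma^2/r^2$ for a time $2/(\omega\sqrt r)$. It shrinks by a factor $e^{-c\log^5n}$ or better, from an initial value at most $C\|\chi_j\|_2^2$.

By (15), the dimension of the two chambers times $\|\chi_j\|_2^2$ is at most $1+n^r=e^{O(\log^2n)}$. Hence $\|x\|_1\le n^{-20}$ at the end of this window, and by contraction also at the end of the stage. The errors of the at most $n$ stages add up, which proves the claim.

*Step 3: conclusion.* By (17), the angles $|\theta|>1$ contribute at most $CK^{-7}$ to (18). For the other angles, level $f$ has probability at most $n^{-18}$ before stage $J-1$. During stage $J-1$ we have $\Gamma(\theta+\omega t)=0$. During stage $J$, the indicator requires $|K\theta-(t_*-t)/u|\le2$. The first assertion now follows from (17).

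For $t_*-u\le t\le t_*$, the indicator vanishes unless $|\theta|\le3/K$, and it equals one for $|\theta|\le1/K$. All these angles are in stage $J$. By (15), $\operatorname{tr}Z_f\chi_J\ge\frac34(1-q_f)\ge\frac12$. The second assertion follows from (17) and (18). $\square$

#### D.4 The last gate

Return to the full Hamiltonian (16), and now write $\langle O\rangle=\operatorname{tr}O\rho(t)$. We have $\mathscr Q\rho(0)=0$, the map $\mathscr Q$ commutes with $[\tilde N,\cdot]$, and $\|\mathscr Q[W,\rho]\|_1\le4\kappa$. Hence (12) gives
$$\|\mathscr Q\rho(t)\|_1\le4\kappa.\tag{20}$$

Apply Lemma 4 with $G=\beta\Gamma Y_f$, noting that $\|G\rho^0\|_1\le\beta(\operatorname{tr}\Gamma\Pi_f\rho^0)^{1/2}$. By Lemma 5 and $t_*\le\pi K^2u$, for $t\le t_*$,
$$\|\rho(t)-\rho^0(t)\|_1\le2\beta+C\beta^2\big(u+t_*K^{-7/2}\big)\le o(1)+C\eta.$$
Fix $\eta$ so small that this is at most $c_0$ for large $n$. Then $\langle\Gamma Z_f\rangle\ge c_0$ on $[t_*-u,t_*]$.

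We now apply the identity $\frac d{dt}\langle O\rangle=\langle\imath[H,O]-\mathscr QO\rangle$, together with (13), to three observables.

First, since $\|\omega\tilde N\|\le5/u$,
$$\tfrac d{dt}\langle\Gamma X_f\rangle\ge-\langle\Gamma X_f\rangle+2\beta\langle\Gamma Z_f\rangle-10/u.$$
Both $1/u$ and $e^{-u/2}$ are $o(\beta)$. Hence $\langle\Gamma X_f\rangle\ge c_0\beta$ on $[t_*-u/2,t_*]$.

Second, let $\Phi=\sum_{\ell=f+1}^{2f+1}\frac{2f+1-\ell}f\Pi_\ell\ge0$. On the same interval, (20) and $f\ge\nu n/2$ give
$$\tfrac d{dt}\langle\Phi\rangle=\beta\langle\Gamma X_f\rangle-\frac\kappa f\sum_{\ell=f+1}^{2f}\langle X_\ell\rangle\ge\frac{c_0\eta-8\nu}u.$$
Take $\nu\le c_0\eta/128$. Then $\langle\Phi\rangle\ge c_0\eta/4-2\nu$ on $[t_*-u/4,t_*]$. The operator $Z=\sum_{\ell=f+1}^{2f}Z_\ell$ satisfies $\mathscr PZ\ge\Phi-10\nu I$ by (13). With (20), on this last interval,
$$\langle Z\rangle\ge c_0\eta/4-16\nu\ge c_1:=c_0\eta/8.$$

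Third, the operator $X=\sum_{\ell=1}^{2f}X_\ell$ satisfies $|\langle X\rangle|\le4\kappa$ and
$$\tfrac d{dt}\langle X\rangle\ge-\langle X\rangle+2\kappa\langle Z\rangle-2\max(\beta,\gamma).$$
For large $n$ we conclude that
$$\operatorname{tr}[X\rho(t_*)]\ge c_1\kappa,\tag{21}$$
where $c_1$ does not depend on $\nu$.

#### D.5 Return to $n$ qubits

Put $k=10K+1$. Since $\tilde N$ is a $k$-periodic function of $N$, it is a linear combination of rotations by multiples of $2\pi/k$. So $\tilde N$ and $W$ both act within each coset $\theta+(2\pi/k)\mathbb Z$.

The left side of (21) is therefore an average over cosets of the same quantity for a $k$-dimensional clock, started from the normalized restriction of $\psi$. Choose a coset for which (21) holds. The bound (20) holds for it by the same proof.

Embed this clock in every $\mathcal V_\ell$ with $1\le\ell\le2f+1$, using the same $k$ magnetic numbers with $|m|\le5K+1$. Extend all operators by zero. The resulting Hamiltonian commutes with $\mathbf P'$ and the initial state is symmetric, so we have a solution of (3).

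Let $O=\sigma_n^z-\frac1n\sum_j\sigma_j^z$, for which $\mathscr PO=0$. By (14), the compression of $O$ to the embedded space differs from $X$ by at most $C\nu$ in norm, with $C$ absolute. Using (20) and (21), and taking $\nu$ small,
$$\operatorname{tr}[O\rho(t_*)]=\operatorname{tr}[O\,\mathscr Q\rho(t_*)]\ge c_1\kappa-4C\nu\kappa\ge c_1\kappa/2.$$
Thus $\|\rho^n(t_*)-\rho^j(t_*)\|_1\ge c_1\kappa/2$ for some $j$.

With $\nu$ now fixed, $t_*=\pi JKu\ge cn^3/(\kappa^2\log n)$ for an absolute $c>0$. Taking $\kappa=5\varepsilon/c_1$ and using (4) completes the proof. $\square$

### Appendix E. Proof of Theorem 4(ii)

We transfer the preceding example to $\mathsf G$ by adiabatic elimination (cf. [20]). Rescale time so that $\lambda=1$.

Write the $n$-qubit Hamiltonian of Appendix D as $\kappa^2H_0+\kappa G$, where $H_0=\omega\tilde N/\kappa^2$ is symmetric and $G=W/\kappa$. The operators $H_0,G,X$ have norm at most one, and $\mathscr PG=\mathscr PX=0$. The number $s_*=\kappa^2t_*\ge cn^3/\log n$ does not depend on $\kappa$. Below, the constants in $O(\cdot)$ may depend on $n$ and the graph, but not on $\kappa$.

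*Step 1: spreading the coupling over the graph.* Let $\phi$ be a real eigenvector of the graph Laplacian with eigenvalue $1$. Then $\sum\phi_j=0$, and we normalize $\sum\phi_j^2=1-1/n$. For $B$ commuting with $\mathbf P'$ put
$$B^{(j)}=U_{jn}BU_{jn},\qquad B_\phi=\sum_j\phi_jB^{(j)}.$$
Swaps permute the $B^{(j)}$ as they permute the indices. Hence $LB_\phi=B_\phi$ and $\mathscr PB_\phi=0$.

For two such operators, $\mathscr P(B^{(j)}B'^{(k)})$ depends only on whether $j=k$. So $\mathscr P(B_\phi B'_\phi)$ is the same for all zero-sum vectors $\phi$ with our normalization. On the complete graph we may take $\phi_j=\delta_{jn}-1/n$, for which $B_\phi=\mathscr QB$.

On $\mathsf G$ we use the Hamiltonian $\kappa^2H_0+\kappa G_\phi$ and the same symmetric initial state.

*Step 2: the slow dynamics does not depend on the graph.* Put $\mathcal C=-\imath[H_0,\cdot]$ and $\mathcal G=-\imath[G_\phi,\cdot]$. The components $x=\mathscr P\rho$ and $y=\mathscr Q\rho$ satisfy
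$$\dot x=\kappa^2\mathcal Cx+\kappa\mathscr P\mathcal Gy,\qquad\dot y=-Ly+\kappa\mathcal Gx+\kappa\mathscr Q\mathcal Gy+\kappa^2\mathcal Cy.$$
Since $L\ge\mathscr Q$, we have $y=O(\kappa)$, and hence $\dot x=O(\kappa^2)$.

Because $\mathcal Gx=(-\imath[G,x])_\phi$ is fixed by $L$, the difference $w=y-\kappa\mathcal Gx$ satisfies $\dot w=-Lw+O(\kappa^2)$. It lies in the range of $\mathscr Q$, so $w=O(\kappa e^{-t}+\kappa^2)$. Substituting into the equation for $x$ and applying Gronwall's inequality gives
$$x(t_*)=e^{s_*(\mathcal C+\mathscr P\mathcal G^2)}\rho(0)+O(\kappa),\qquad y(t_*)=\kappa\mathcal Gx(t_*)+O(\kappa^2).\tag{22}$$

By Step 1, both $\mathscr P\mathcal G^2z$ and $\operatorname{tr}[X_\phi\mathcal Gz]$ are independent of the graph when $z$ is symmetric. Apply (22) to both $\mathsf G$ and the complete graph, and use (21). For the state $x=x(t_*)$ on $\mathsf G$, this gives
$$\operatorname{tr}[X_\phi\mathcal Gx]\ge c_1-O(\kappa).\tag{23}$$

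*Step 3: a bounded witness.* Expand $\mathscr P(X_\phi^4)$ over quadruples of indices. The operator $\mathscr P(X^{(i)}X^{(j)}X^{(k)}X^{(l)})$ has norm at most one and depends only on which indices coincide. For each of the fifteen patterns of coincidences, inclusion–exclusion expresses the sum of $\phi_i\phi_j\phi_k\phi_l$ as a fixed polynomial in the power sums $\sum_j\phi_j^p$, $1\le p\le4$. These all lie in $[-1,1]$. Hence $\operatorname{tr}xX_\phi^4\le C$ with $C$ absolute. Also $\operatorname{tr}xG_\phi^2=\operatorname{tr}xG^2\le1$.

Split $X_\phi=X'+X''$ according to whether an eigenvalue has modulus at most $b$ or greater than $b$. By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}[X''\mathcal Gx]|\le2(\operatorname{tr}xX''^2)^{1/2}(\operatorname{tr}xG_\phi^2)^{1/2}\le2\sqrt C/b.$$
Choose the absolute constant $b$ so that this is at most $c_1/4$. For small $\kappa$, (23) then gives $\|\mathcal Gx\|_1\ge c_1/(2b)$. By (22),
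$$\|\mathscr Q\rho(s_*/\kappa^2)\|_1>\frac{c_1\kappa}{4b}.$$
Taking $\kappa=4b\varepsilon/c_1$ and letting $\varepsilon\to0$ proves the assertion. $\square$

## References

[1] G. Shi, D. Dong, I. R. Petersen, and K. H. Johansson, "Reaching a quantum consensus: master equations that generate symmetrization and synchronization," *IEEE Trans. Automat. Control*, 61(2), 2016. arXiv:1403.6387.

[2] L. Mazzarella, A. Sarlette, and F. Ticozzi, "Consensus for quantum networks: from symmetry to gossip iterations," arXiv:1303.4077.

[3] F. Ticozzi, L. Mazzarella, and A. Sarlette, "Symmetrization for quantum networks: a continuous-time approach," arXiv:1403.3582.

[4] G. Shi, S. Fu, and I. R. Petersen, "Reaching quantum consensus with directed links: missing symmetry and switching interactions," arXiv:1410.5924.

[5] S. Jafarizadeh, "Optimizing the convergence rate of the continuous time quantum consensus," arXiv:1509.05823.

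[6] P. Caputo, T. M. Liggett, and T. Richthammer, "Proof of Aldous' spectral gap conjecture," *J. Amer. Math. Soc.*, 23, 2010.

[7] J. Hermon, G. Kozma, and J. Salez, "Universality of cutoff for the exclusion process," arXiv:2609.31187.

[8] G. Alon, "Spectral comparison on Specht modules and mixing of the interchange process," arXiv:2610.22151.

[9] S. Fu, G. Shi, and I. R. Petersen, "Forgetting in the synchronization of quantum networks," arXiv:1507.03322.

[10] Q. Wen, Z. Ren, L. Wang, H. Shim, and G. Shi, "Blended dynamics and emergence in open quantum networks," arXiv:2601.14763.

[11] N. LaRacuente, "Self-restricting noise and exponential relative entropy decay under unital quantum Markov semigroups," arXiv:2203.03745.

[12] A. Chaillet, Y. Chitour, A. Loría, and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation. The neutrally stable and the double integrator cases," arXiv:math/0702687.

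[13] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Automat. Control*, 57, 2012.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, 5, 1994.

[15] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, 23, 1986.

[16] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, 102, 020504, 2009.

[17] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," *Combin. Probab. Comput.*, 26, 2017.

[18] M. P. Woods, R. Silva, and J. Oppenheim, "Autonomous quantum machines and finite-sized clocks," *Ann. Henri Poincaré*, 20, 2019.

[19] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, 367, 2015.

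[20] P. Zanardi, J. Marshall, and L. Campos Venuti, "Dissipative universal Lindbladian simulation," *Phys. Rev. A*, 93, 022312, 2016.

[21] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, 26, 1965.
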